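# Exponential learning advantage from every entangled state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entangled probes can sharply reduce the number of experiments needed to learn a physical process, but real entanglement is noisy. We determine how much noise can be tolerated when the task may be tailored to the probe, each sample is measured before the next is taken, and the question is announced after the measurements. For every entangled state, including bound entangled and continuous-variable states, we construct a testing problem for an $n$-bin process with a constant number of output qubits per bin. One sample solves it using one copy of the state per bin and ideal readout, whereas every entanglement-free scheme needs $e^{\Omega(n)}$ samples. Hence every memory that does not break entanglement supports an exponential advantage. Allowing channels of arbitrary output dimension, we also find the exact worst-case cost of removing entanglement from the estimation of bounded linear properties. It is asymptotically a factor $(1+2R)^2$ in samples, where $R$ is the robustness of entanglement. A smoothed robustness governs the largest single-sample advantage.

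---

Entangling a probe with a quantum memory can reduce the sample complexity of learning exponentially [1–3]. Liu *et al.* [4] brought this effect to a photonic platform, learning a 100-mode displacement process with about 5 dB of two-mode squeezing. At fixed squeezing, however, the cost of their entangled scheme also grows exponentially, so the separation is a large polynomial one. Constant noise removes the exponential advantage in other standard tasks too [5]. The experiment therefore raises two questions. Which imperfect entangled states can support an exponential advantage? How many samples is a given state worth?

Existing answers concern particular states, noise models or tasks. Kim and Oh [6] learn Pauli channels efficiently with special many-qubit probes of small entanglement. Li, Ye and Deng [7] obtain superpolynomial advantages in state learning below a constant noise threshold. Chen *et al.* [8] show that an exponential advantage survives any memory loss short of total. They ask whether the same holds for every memory that does not break entanglement. In the other direction, Kang, Jeon and Oh [9] find bound entanglement insufficient for an exponential advantage in the setting they study.

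The closest universal statement is due to Piani and Watrous [10]: every entangled state improves the single-use discrimination of some pair of channels. That improvement may be tiny, and such gains need not survive at large scale. For example, some entangled Werner states never increase the classical capacity of a memoryless channel [11].

Here we show that, for suitably chosen tasks in the learning model of Ref. [4], every entangled state turns exponentially many samples into one. This answers the question of Ref. [8] affirmatively when the task may depend on the memory. It also shows that no task-independent obstruction applies to bound entanglement. We then determine the size of the advantage.

*Context.*—A multi-time process acts on $n$ time bins. In each sample it draws a hidden string $u=(u_1,\dots,u_n)$ and applies a channel $\Lambda_{u_i}$ in bin $i$. The learner measures each sample and keeps a classical record. A dealer then announces a query, which the learner answers from that record. In Ref. [4], the $u_i$ are displacements and the query locates a possible peak of their characteristic function.

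An entanglement-free learner may use probes of any energy, entangle them across bins, measure all outputs of a sample jointly, and adapt to earlier outcomes. It may not entangle the probes with a memory or pass quantum information from an output to a later input. Definition S1 makes this precise and includes both classes of schemes bounded in Ref. [4].

*Learning with weak entanglement.*—Fix an entangled state $\rho$ of a probe $A$ and a memory $B$. From an entanglement witness we build a noisy channel $\Gamma$, followed by a hidden Pauli displacement $U_b$. A Bell measurement assisted by $\rho$ identifies $b$ with probability $p_1$. Without entanglement the probability is at most $p_0<p_1$. For a two-qubit Bell pair of visibility $x$, one can take $\Gamma$ to shrink the Bloch vector by $1/3$. Then $p_0=1/3$ and $p_1=(1+x)/4$, so the gap opens exactly at the entanglement threshold $x=1/3$.

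Two steps amplify this gap. First, each bin also emits a *lock*, a register holding a symbol $v$ in a basis selected by $b$:

$$
\Lambda_{(b,v)}(\sigma)=U_b\Gamma(\sigma)U_b^\dagger\otimes|b,v\rangle\langle b,v| .
\tag{1}
$$

A learner who identifies $b$ can read $v$. We prove that an entanglement-free measurement, even a collective one, gains substantial information in at most about $p_0n$ bins. This step builds on information locking [12], on bounded-storage uncertainty arguments [13], and on the idea of Bäuml, Winter and Yang [14] of letting a discrimination outcome select a basis.

Second, we correlate the symbols $u_i=(b_i,v_i)$ through a secretly relabeled error-correcting code whose rate lies between $p_0$ and $p_1$. The assisted learner reads enough symbols to recognize a codeword once the relabeling is announced. The entanglement-free record is exponentially close to that of white noise.

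*One sample against exponentially many.*—The dealer applies either white noise or the correlated process, and afterwards announces the relabeling. Theorem 1 of the Supplementary Material gives a constant $c=c(\rho)>0$ such that, for all large $n$,

$$
P_{\rm assisted}(1\text{ sample})\ge 1-e^{-cn},\qquad
P_{\rm free}(N\text{ samples})\le \tfrac12+Ne^{-cn}.
\tag{2}
$$

The assisted learner repeats one fixed measurement in every bin and stores one copy of $B$ at a time. It performs no distillation or quantum error correction. Each bin outputs a constant number of qubits, and the query has $O(n)$ bits. With $O(\log n)$ output qubits per bin, the classical analysis takes polynomial time.

Separable probes are themselves entanglement-free. The threshold for an exponential advantage in this model is therefore exactly the boundary of the separable states.

*The value of a probe state.*—Define

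$$
\gamma(\rho)=\inf\{a+b:\ \rho=a\sigma_+-b\sigma_-,\ a,b\ge0,\ \sigma_\pm\text{ separable states}\}.
\tag{3}
$$

Then $\gamma=1+2R$, where $R$ is the robustness of entanglement [15]. Suppose an assisted scheme estimates a family of properties by averaging functions, bounded by one, of the outcome of a fixed measurement. The estimator of Ref. [4] has this form after normalization. Its mean squared error is at most $1/N$. Quasiprobability sampling [16] gives an entanglement-free scheme with error at most $\gamma^2/N$.

Theorem 2 shows that the factor $\gamma^2$ is optimal in the worst case, including its constant, against all adaptive entanglement-free schemes. Robustness was known to describe single-shot discrimination of channels acting on the whole resource state [17]. Here the channel touches only the probe, and the resource counted is samples.

Consider $n$ two-mode squeezed pairs with equal loss in both arms. Let $\nu<1$ be the variance of the squeezed quadratures relative to vacuum. We obtain

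$$
\gamma(\rho^{\otimes n})^2=(2\nu^{-n}-1)^2 .
\tag{4}
$$

At 4.78 dB, the squeezing level used in Ref. [4], this is a factor of about nine per mode.

Theorem 3 treats games that an assisted learner wins with one sample. For finite-dimensional $\rho^{\otimes n}$, the best exponent of the entanglement-free cost lies between twice the regularized relative entropy of entanglement and twice the entanglement cost. For pure states it is exactly twice the entanglement entropy.

*Outlook.*—These results separate limitations of a state from limitations of a task. Our processes are engineered for the probe and are not pure displacement processes. We assume ideal readout, the constant $c$ can be small, and the channels attaining Theorems 2 and 3 have very large outputs. It remains open how closely processes with small outputs, or with Gaussian readout, can approach Eq. (4).

---

# Supplementary Material

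## I. Preliminaries

### A. Learning schemes

The probe $A$ and memory $B$ have finite or countably infinite dimension. All process outputs are finite dimensional. Separable states form the trace-norm closed convex hull of product states; equivalently, they are integrals of product states [18]. We write sums over measurement outcomes, and the arguments apply unchanged to integrals.

**Definition S1 (Entanglement-free scheme).** Samples are taken in sequence, and only a classical record passes between them. Given the earlier record, the next outcome $z$ has probability

$$
P(z|\Lambda)=\operatorname{Tr}[E_z\Lambda(\sigma_z)].
\tag{S1}
$$

Here $\sigma_z$ is a state on all inputs of one sample, and $E_z\ge0$ acts on all its outputs. Both may depend on the earlier record. The probabilities must sum to one for each process under consideration. The query is received after the last sample.

Taking $\sigma_z$ independent of $z$ gives an arbitrary multimode probe and a collective measurement. Dependence on $z$ accommodates adaptivity between bins, as in the proof of Theorem 3 of Ref. [4]. A separable memory is covered by including in $z$ the label of the product state used.

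**Definition S2 (Game).** A game consists of a distribution on a finite set of queries $q$ and two processes $\Lambda_{q,\pm}$ for each query. The dealer draws $q$ and a uniform sign. The learner samples the corresponding process, then receives $q$ and guesses the sign. We write $N_{\rm free}$ for the fewest samples with which an entanglement-free scheme succeeds with probability at least $2/3$.

A state $\rho$ *wins with bias $t$* if one sample probed by $\rho$, with a measurement independent of $q$, gives success probability at least $(1+t)/2$ for every query and sign.

### B. Witnesses

For Hermitian $W$, let

$$
\|W\|_{\rm sep}=\sup_{\sigma\ \rm separable}|\operatorname{Tr}W\sigma|.
$$

Call $W$ *finite* if it is supported on a product of finite-dimensional subspaces. The unadorned norm $\|\cdot\|$ is the operator norm.

**Lemma S1.** *For every state,*

$$
\gamma(\rho)=\sup\{\operatorname{Tr}W\rho:\ W\text{ finite},\ \|W\|_{\rm sep}\le1\}.
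$$

*The infimum in Eq. (3) is attained when it is finite. In particular, $\gamma(\rho)>1$ exactly when $\rho$ is entangled.*

*Proof.* Let $g$ be the supremum. Clearly $g\le\gamma$, so assume $g<\infty$. Choose products of finite-rank local projectors $\Pi_j$ increasing to the identity. Finite-dimensional norm duality gives $\Pi_j\rho\Pi_j=X_j^+-X_j^-$, with separable positive operators of total trace at most $g$.

Along a subsequence, all matrix elements converge. By Fatou's lemma, the limits $X^\pm\ge0$ have total trace at most $g$, and $\rho=X^+-X^-$. Each compression $\Pi_jX^\pm\Pi_j$ is separable, since the finite-dimensional separable cone is closed. These compressions converge to $X^\pm$ in trace norm, so $X^\pm$ are separable. Thus $\gamma\le g$, and the infimum is attained. Finally, $a-b=1$ in Eq. (3), so $\gamma=1$ forces $b=0$. ∎

Given a finite $W$, we can map each of $A$ and $B$ into finitely many qubits by a local channel

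$$
X\mapsto\Pi X\Pi+\operatorname{Tr}[(1-\Pi)X]\,|\!\perp\rangle\langle\perp\!|.
$$

Here $\Pi$ projects onto the local support of $W$, and $W$ is extended by zero. This leaves $\operatorname{Tr}W\rho$, $\|W\|$ and $\|W\|_{\rm sep}$ unchanged. Below, the truncation of $A$ is part of the process and that of $B$ is part of the assisted measurement. It places no restriction on entanglement-free probes.

## II. Exponential advantage from every entangled state

**Theorem 1.** *Let $\rho$ be entangled. There is a constant $c>0$ such that, for every sufficiently large $n$, there is a game on $n$-bin processes, depending on $\rho$, with the following properties.*

1. *One sample probed by $\rho^{\otimes n}$, with the same measurement in each bin, gives error probability at most $e^{-cn}$.*
2. *Every entanglement-free scheme with $N$ samples succeeds with probability at most $\frac12+Ne^{-cn}$.*
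3. *Each bin outputs $O(1)$ qubits, and the query has $O(n)$ bits.*

*Properties 1 and 2 also hold for a game with $O(\log n)$ output qubits per bin, $O(n\log n)$ query bits, and polynomial-time classical postprocessing. The implied constants depend on $\rho$.*

**Corollary 1.** *Suppose the memory of each bin undergoes a channel $\mathcal N$ before an ideal measurement. If $\mathcal N$ is not entanglement breaking, the separation of Theorem 1 is achievable for a suitable game.*

Indeed, some input $\psi$ makes $(\mathrm{id}\otimes\mathcal N)(\psi)$ entangled. Conversely, an entanglement-breaking channel leaves probe and memory separable, which gives an entanglement-free scheme.

### A. The process

Let $|\Phi\rangle=d^{-1/2}\sum_j|jj\rangle$. The first lemma is a dense-coding form of the witness construction in Ref. [10].

**Lemma S2.** *For entangled $\rho$ there are a power of two $d$, a channel $\mathcal T:B\to\mathbb C^d$, a measure-and-prepare channel*

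$$
\Gamma(\sigma)=\sum_j\operatorname{Tr}(F_j\sigma)\,\omega_j
$$

*from $A$ to $\mathbb C^d$, and numbers $0<p_0<p_1\le1$ such that*

$$
\Gamma(\sigma)\le p_0d\,\mathbb 1\ \text{ for all states }\sigma,\qquad
\langle\Phi|(\Gamma\otimes\mathcal T)(\rho)|\Phi\rangle=p_1 .
$$

*Proof.* By Lemma S1, choose a finite $W$ with $\|W\|_{\rm sep}\le1$ and $\operatorname{Tr}W\rho>1$, and truncate. Let $\mathcal T$ also append a qubit in $|0\rangle$, and let $d$ be the resulting memory dimension. Define

$$
\Delta(\sigma)=\big(\operatorname{Tr}_A[W(\sigma\otimes\mathbb 1)]\big)^{\mathsf T}\otimes Z,
\qquad
\Gamma(\sigma)=\frac{\operatorname{Tr}(\sigma)\mathbb 1+s\Delta(\sigma)}d .
$$

The operator $\Delta(\sigma)$ is traceless and has norm at most one on states. For small $s>0$, the Choi state of $\Gamma$ on the truncated input lies in the separable neighborhood of the maximally mixed state [19]. Hence $\Gamma$ is a measure-and-prepare channel. Using $\langle\Phi|X\otimes Y|\Phi\rangle=\operatorname{Tr}(X^{\mathsf T}Y)/d$, the claims hold with

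$$
p_0=\frac{1+s}{d^2},\qquad p_1=\frac{1+s\operatorname{Tr}W\rho}{d^2}. \qquad ∎
$$

Set

$$
K=d^2,\qquad \eta=(p_1-p_0)/9,\qquad c=2\eta^2 .
$$

The locks use random bases, as in Ref. [20]. We need the following standard near-orthogonality property.

**Lemma S3.** *For all sufficiently large $D$, there are $K$ orthonormal bases $\{|b,v\rangle\}_{v=1}^D$ of $\mathbb C^D$ such that*

$$
\Big\|\sum_{(b,v)\in S}|b,v\rangle\langle b,v|\Big\|\le1+\eta
\quad\text{whenever } |S|\le D^{1-\eta}.
$$

*Proof.* Draw independent Haar-random bases and put $m=\lfloor D^{1-\eta}\rfloor$. Select $m$ vectors from each of two different bases, and let $G$ be their matrix of overlaps. The unit sphere of $\mathbb C^m$ has a $1/4$-net of size at most $9^{2m}$, and $\|G\|$ is at most twice the maximum of $|x^\dagger Gy|$ over this net.

For fixed $x,y$, the number $x^\dagger Gy$ is the overlap of independent Haar vectors. Its modulus exceeds $\eta/(2K)$ with probability $(1-\eta^2/4K^2)^{D-1}$. There are at most $K^2D^{2m}9^{4m}=e^{o(D)}$ choices in total. With probability tending to one, every such $G$ therefore has norm at most $\eta/K$.

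The Gram matrix of $S$ then has identity diagonal blocks and off-diagonal blocks of norm at most $\eta/K$. Its norm is at most $1+\eta$ and equals the norm in the statement. ∎

Take $D$ to be a power of two, large enough that Lemma S3 holds and that $Q=KD$ satisfies

$$
D^{1-\eta}\ge Q^{1-2\eta},\qquad Q^\eta\ge8 .
\tag{S2}
$$

Let $U_b$ range over the $K$ Pauli operators on $\mathbb C^d$, and define $\Lambda_{(b,v)}$ by Eq. (1). Identify the $Q$ pairs $(b,v)$ with the field $\mathbb F_Q$. For a string $u$, write $\Lambda_u=\bigotimes_i\Lambda_{u_i}$.

Put $k=\lceil(p_0+5\eta)n\rceil$. We use an additive code $\mathcal C\subseteq\mathbb F_Q^n$ such that

$$
|\mathcal C|\le Q^{k+\eta n},\quad\text{and any $k$ coordinates of a uniform codeword are jointly uniform.}
\tag{S3}
$$

To obtain one, choose $n$ columns of length $\lfloor k+\eta n\rfloor$ successively, each outside the span of any $k-1$ or fewer earlier columns. Each step excludes at most $2^nQ^{k-1}$ vectors, which by Eq. (S2) is fewer than are available. Every $k$ columns are then independent, and the row space satisfies Eq. (S3).

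The query is a uniform pair $q=(\alpha,\beta)\in(\mathbb F_Q^\times)^n\times\mathbb F_Q^n$. With coordinatewise multiplication, let $\mathcal C_q=\alpha\mathcal C+\beta$. The two hypotheses are

$$
\Lambda_{q,-}=\Lambda_{\rm w}:=Q^{-n}\sum_u\Lambda_u,
\qquad
\Lambda_{q,+}=|\mathcal C|^{-1}\sum_{u\in\mathcal C_q}\Lambda_u .
$$

The white-noise process $\Lambda_{\rm w}$ maps every state to $\mathbb 1/(dD)^n$. Since $d$ and $D$ can be chosen independently of $n$, property 3 holds.

### B. The assisted scheme

In each bin, apply $\mathcal T$ to the memory. Measure it together with the first output register in the Bell basis $\{(U_b\otimes\mathbb 1)|\Phi\rangle\}$, obtaining $\hat b$. Then measure the lock in basis $\hat b$, obtaining $\hat v$. This produces a string $\hat u$. After receiving $q$, answer $+$ if some word of $\mathcal C_q$ agrees with $\hat u$ in at least $(p_1-\eta)n$ positions.

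Conditioned on the true string $u$, the events $\hat u_i=u_i$ are independent and have probability $p_1$. Under $\Lambda_{q,+}$, Hoeffding's inequality bounds the error by $e^{-2\eta^2n}$.

Under $\Lambda_{\rm w}$, the string $\hat u$ is uniform. For $n\ge1/\eta$, a union bound over codewords and agreement sets bounds the error by

$$
|\mathcal C|\,2^nQ^{-(p_1-\eta)n}\le2^nQ^{1-2\eta n}\le4^{-n}.
$$

This proves property 1.

### C. Lower bound on sample complexity

Fix an outcome of an entanglement-free sample, described by $(\sigma,E)$ with $E\ne0$. Let $\tau=E/\operatorname{Tr}E$. For a uniform hidden string, the posterior distribution is

$$
\pi(u)=d^{-n}\operatorname{Tr}[\tau\Lambda_u(\sigma)].
$$

The next lemma applies to every outcome, however unlikely. Its proof combines conditioning on separable measurements [21] with a martingale argument [13].

**Lemma S4.** *Outside a set of $\pi$-probability at most $e^{-cn}$,*

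$$
\pi(u)\le Q^{-(1-p_0-4\eta)n}.
$$

*Proof.* On the input and output spaces of one bin, define

$$
M_{(b,v)}=\frac1d\sum_jF_j\otimes U_b\omega_jU_b^\dagger\otimes|b,v\rangle\langle b,v| .
$$

These operators form a POVM, and

$$
\pi(u)=\operatorname{Tr}\Big[\Big(\bigotimes_iM_{u_i}\Big)(\sigma\otimes\tau)\Big].
$$

For a single-bin product state $\sigma'\otimes\tau'$ and a set with $|S|\le D^{1-\eta}$, Lemmas S2 and S3 give

$$
\sum_{(b,v)\in S}\operatorname{Tr}[M_{(b,v)}(\sigma'\otimes\tau')]
\le p_0\Big\|\sum_{(b,v)\in S}|b,v\rangle\langle b,v|\Big\|
\le p_0+\eta .
\tag{S4}
$$

By convexity, this holds for every state separable between input and output.

Each $M_{(b,v)}$ is a sum of positive product operators across that cut. The state $\sigma\otimes\tau$ is a product between all inputs and all outputs. Conditioning on $u_1,\dots,u_{i-1}$ and tracing out the other bins therefore leaves bin $i$ separable. Thus Eq. (S4) applies to $\pi(\cdot|u_{<i})$, even if $\sigma$ and $\tau$ are each entangled across bins.

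Call bin $i$ *exposed* if $\pi(u_i|u_{<i})>D^{-(1-\eta)}$. Given the past, fewer than $D^{1-\eta}$ symbols have this property. The conditional probability of exposure is therefore at most $p_0+\eta$. By the Azuma–Hoeffding inequality, more than $(p_0+2\eta)n$ bins are exposed with probability at most $e^{-2\eta^2n}$.

For every other string, the chain rule and Eq. (S2) give

$$
\pi(u)\le Q^{-(1-2\eta)(1-p_0-2\eta)n}\le Q^{-(1-p_0-4\eta)n}. \qquad ∎
$$

Next we show that such a posterior cannot detect a randomly relabeled code. This is a small-bias extraction argument of the kind used in Ref. [22].

**Lemma S5.** *The likelihood ratio $\ell_q=\operatorname{Tr}[E\Lambda_{q,+}(\sigma)]/\operatorname{Tr}[E\Lambda_{\rm w}(\sigma)]$ satisfies*

$$
\mathbb E_q|\ell_q-1|\le3e^{-cn}.
$$

*Proof.* For a real function $g$ on strings, put

$$
L_q[g]=\frac{Q^n}{|\mathcal C|}\sum_{u\in\mathcal C_q}g(u).
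$$

Then $\ell_q=L_q[\pi]$ and $\mathbb E_qL_q[g]=\sum_ug(u)$. For an additive character $\chi$, let $\hat g(\chi)=\sum_ug(u)\chi(u)$. Write $\chi\perp\alpha\mathcal C$ if $\chi$ is trivial on $\alpha\mathcal C$. Expanding the indicator of $\mathcal C_q$ gives

$$
L_q[g]=\sum_{\chi\perp\alpha\mathcal C}\hat g(\chi)\chi(\beta),
\qquad
\operatorname{Var}_qL_q[g]=\sum_{\chi\ne1}\Pr_\alpha[\chi\perp\alpha\mathcal C]\,|\hat g(\chi)|^2 .
$$

Suppose $\chi$ is nontrivial on exactly $j\ge1$ coordinates. Then $\chi(\alpha\,\cdot)$ is uniform among the $(Q-1)^j$ characters with that support. If $j\le k$, none of them annihilates $\mathcal C$, by Eq. (S3). If $j>k$, the projection of $\mathcal C$ onto the support has at least $Q^k$ elements, so at most $Q^{j-k}$ of them annihilate it. In both cases the probability is at most $2^nQ^{-k}$.

Let $g$ be $\pi$ with the exceptional set of Lemma S4 removed. Parseval's identity gives

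$$
\sum_\chi|\hat g(\chi)|^2=Q^n\sum_ug(u)^2\le Q^{(p_0+4\eta)n}.
$$

Consequently $\operatorname{Var}_qL_q[g]\le2^nQ^{-\eta n}\le4^{-n}$. The removed part is nonnegative and has mass at most $e^{-cn}$. Hence

$$
\mathbb E_q|\ell_q-1|\le2^{-n}+2e^{-cn}\le3e^{-cn}. \qquad ∎
$$

Let $P_{\rm w}$ and $P_q$ be the distributions of an $N$-sample record under the two hypotheses. Consider hybrids in which an initial segment of samples uses $\Lambda_{\rm w}$ and the rest use $\Lambda_{q,+}$. Neighboring hybrids differ in one sample, and the record preceding that sample is independent of $q$. Applying Lemma S5 to each of its outcomes bounds the total variation distance:

$$
\mathbb E_q\operatorname{TVD}(P_{\rm w},P_q)\le\tfrac32Ne^{-cn}.
$$

The success probability is at most $\frac12\big(1+\mathbb E_q\operatorname{TVD}(P_{\rm w},P_q)\big)$. This proves property 2.

### D. Polynomial-time postprocessing

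An $f$-folded Reed–Solomon code evaluates polynomials of degree below $fk$ at $fn$ distinct consecutive powers of a primitive field element. It groups the values into $n$ symbols. For fixed $\eta$ and a sufficiently large constant $f$, all codewords agreeing with a given word in at least $k+\eta n$ symbols can be listed in time polynomial in $n$ and the field size [23].

Choose a field of size $2^j$ with $fn<2^j\le2fn$. Set $Q=2^{jf}$ and $D=Q/K$, and identify the folded alphabet additively with $\mathbb F_Q$. The code has $Q^k$ words and satisfies Eq. (S3) by interpolation. Lemma S3 and Eq. (S2) hold for large $n$, so both bounds above remain valid.

Here $\log D=O(\log n)$. The acceptance threshold $(p_0+8\eta)n$ exceeds $k+\eta n$ for large $n$. Undoing the relabeling and list decoding therefore implements the test in polynomial time. This completes the proof of Theorem 1. ∎

## III. The size of the advantage

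### A. Problem setting and results

**Definition S3 (Bounded linear properties).** A family of properties *readable with $\rho$* consists of a finite-dimensional output $O$, a POVM $\{G_z\}$ on $OB$, and functions $f_q(z)\in[-1,1]$. For any channel $\Lambda:A\to O$, its values are

$$
\lambda_q(\Lambda)=\sum_zf_q(z)\operatorname{Tr}[G_z(\Lambda\otimes\mathrm{id})(\rho)].
$$

The assisted sample mean estimates each $\lambda_q$ with mean squared error at most $1/N$. For a given family, consider the least worst-case mean squared error, over $\Lambda$ and $q$, that entanglement-free schemes achieve with $N$ samples. Let $V_N(\rho)$ be its supremum over all readable families. The output dimension is unrestricted, and the family may depend on $N$.

**Theorem 2.** *For every state $\rho$,*

$$
NV_N(\rho)\le\gamma(\rho)^2,\qquad \lim_{N\to\infty}NV_N(\rho)=\gamma(\rho)^2 .
$$

For single-sample games, define $\gamma_t(\rho)$ by relaxing the equality in Eq. (3) to $\|\rho-a\sigma_++b\sigma_-\|_1\le t$.

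**Theorem 3.** *Let $\rho$ be finite dimensional and $0<t<1$. Allow games with arbitrary finite output dimension.*

1. *Every game that $\rho$ wins with bias $t'>t$ has $N_{\rm free}\le\lceil3\gamma_t(\rho)^2/(t'-t)^2\rceil$.*
2. *Some game that $\rho$ wins with bias $t$ has $N_{\rm free}\ge\gamma_t(\rho)^2/64$.*

When these theorems are applied to $\rho^{\otimes n}$, the channel may act jointly on the $n$ probes.

### B. Reduction to coin flips

Both lower bounds follow from one construction. It lets the assisted learner evaluate a witness, while making each entanglement-free sample no more useful than one weakly biased coin.

**Proposition S1.** *Let $W\ne0$ be finite and Hermitian, with $\|W\|\le1$ and $\varepsilon=\|W\|_{\rm sep}$. Fix a state $\rho$, an integer $N_0$ and $\delta>0$. There are a query distribution and channels $\Lambda_{q,\theta}$, for $\theta\in[-1,1]$, with the following properties.*

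**(a)** *A fixed measurement on one $\rho$-assisted sample yields $f_q(z)\in\{\pm1\}$ with mean $\theta\lambda$. The number $\lambda$ is independent of $q,\theta$ and satisfies $|\lambda-\operatorname{Tr}W\rho|\le\delta$.*

**(b)** *For every entanglement-free scheme with $N\le N_0$ samples, the joint distribution of query and record can be simulated to total variation distance $\delta$ from $N$ independent $\pm1$ coins of mean $\theta\varepsilon$. The simulator does not depend on $\theta$.*

*Proof.* Truncate $A$ and $B$ to qubit registers, and let $d_R=d_Ad_B$.

**Teleportation ports.** We use port-based teleportation [24, 25] in the following form. For sufficiently large $K$, take registers $R_1,\dots,R_K$, each isomorphic to $AB$. There is a POVM $\{G_w\}_{w=1}^K$ on $ABR_1\cdots R_K$ such that

$$
\Big|d_R^{-K}\sum_w\operatorname{Tr}\big[G_w(\omega\otimes Y_{R_w}^{\mathsf T})\big]-\operatorname{Tr}Y\omega\Big|\le\delta
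\tag{S5}
$$

for all states $\omega$ and Hermitian $Y$ with $\|Y\|\le1$. Identities on the other ports are implicit. This is the statement that measuring $Y$ on the receiver's selected port approximates measuring it on $\omega$. The combination with a hidden Pauli operation below follows Ref. [25].

**The query.** Let $D\ge4^K$ be a power of two. On $\mathbb C^D$, choose $K$ maximal commuting Pauli classes $\mathcal S_w$ that intersect pairwise only in the identity. Modulo phases, each is a group of order $D$. Their joint eigenbases $\{|w,v\rangle\}_v$ are mutually unbiased [26].

Draw Hermitian representatives $P_w\in\mathcal S_w$ uniformly and independently. Condition on their commuting and being multiplicatively independent modulo phases. The query is $q=(P_1,\dots,P_K)$. For $J\subseteq\{1,\dots,K\}$, write $P_J=\prod_{w\in J}P_w$.

Given valid earlier choices, at least $D/2^{K-1}$ elements of $\mathcal S_w$ commute with them, and at most $2^{K-1}$ are generated by them. Each step is therefore valid with probability at least $2^{-K}$. Consequently,

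$$
\mathbb E_q[F]\le2^{K^2}\,\mathbb E_{\rm unconditioned}[F]\qquad(F\ge0).
\tag{S6}
$$

**The channels.** Let $U$ be a uniform Pauli operator on $A$, and put $W_U=(U\otimes\mathbb 1)W(U\otimes\mathbb 1)^\dagger$. Define

$$
\Lambda_{q,\theta}(\sigma)=\mathbb E_U\sum_{a\in\{\pm1\}^K}
U\sigma U^\dagger\otimes
\bigotimes_{w}\frac{\mathbb 1+a_w\theta W_U^{\mathsf T}}{2d_R}\otimes
\frac{\prod_w(\mathbb 1+a_wP_w)}D .
$$

The last factor is the state of the lock. Every appended factor is positive, and summing over $a$ shows that the map preserves trace. It is therefore a channel. Expanding gives

$$
\Lambda_{q,\theta}(\sigma)=\frac{1}{d_Ad_R^KD}\sum_J\theta^{|J|}X_J(\sigma)\otimes P_J,
\qquad
X_J(\sigma)=d_A\,\mathbb E_U\,U\sigma U^\dagger\otimes(W_U^{\mathsf T})^{\otimes J},
\tag{S7}
$$

with identities on ports outside $J$. For every state $\sigma$,

$$
X_\varnothing=\mathbb 1,\qquad \|X_J\|\le1,\qquad \|X_{\{w\}}\|\le\varepsilon .
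\tag{S8}
$$

The first two claims follow from Pauli twirling and $\|W\|\le1$. For the third, expand $W=\sum_PP\otimes W_P$ in Hermitian Pauli operators on $A$. Then

$$
X_{\{w\}}=\sum_P\operatorname{Tr}(\sigma P)\,P\otimes P^{\mathsf T}\otimes W_P^{\mathsf T}.
$$

This is block diagonal in the Bell basis of the first two factors. The blocks are $(\operatorname{Tr}_A[W(U\sigma U^\dagger\otimes\mathbb 1)])^{\mathsf T}$, one for each Pauli $U$. Each has norm at most $\varepsilon$.

**Proof of (a).** Measure $\{G_w\}$ on the output probe, the memory and the ports. Then measure the lock in basis $w$, obtaining $v$. Let $f_q(w,v)$ be the eigenvalue of $P_w$ on $|w,v\rangle$.

The measured observable is $\sum_wG_w\otimes P_w$. By multiplicative independence, $\operatorname{Tr}(P_wP_J)=0$ unless $J=\{w\}$. Equation (S7) therefore gives a mean $\theta\lambda$, with $\lambda$ independent of $q$ and $\theta$. Apply Eq. (S5) with $Y=W_U$ and $\omega=(U\otimes\mathbb 1)\rho(U\otimes\mathbb 1)^\dagger$, and average over $U$. This gives $|\lambda-\operatorname{Tr}W\rho|\le\delta$.

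**One entanglement-free outcome.** At $\theta=0$ the channel is completely depolarizing and independent of $q$. Denote its outcome probabilities by $P_0$. Fix an outcome $(\sigma,E)$ with $E\neq0$, let $\tau=E/\operatorname{Tr}E$, and let $\tau_L$ be its marginal on the lock. Its likelihood ratio relative to $P_0$ is

$$
\ell_{q,\theta}=1+\sum_{J\ne\varnothing}\theta^{|J|}\operatorname{Tr}(Y_JP_J),
\qquad
Y_J=\operatorname{Tr}_{AR_1\cdots R_K}[\tau(X_J\otimes\mathbb 1)].
$$

The operators $Y_J$ do not depend on $q$. By Eq. (S8),

$$
-\tau_L\le Y_J\le\tau_L,\qquad -\varepsilon\tau_L\le Y_{\{w\}}\le\varepsilon\tau_L .
$$

In particular, $\|Y_J\|_1\le1$ and $0\le\ell_{q,\theta}\le2^K$.

For $|J|\ge2$, the unconditioned product $P_J$ is uniform over all $D^2$ Pauli operators, up to phase. Pauli orthogonality and Eq. (S6) give

$$
\mathbb E_q|\operatorname{Tr}(Y_JP_J)|^2\le2^{K^2}\frac{\operatorname{Tr}Y_J^2}{D}\le\frac{2^{K^2}}D .
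$$

The coefficient of $\theta$ is $\sum_{w,v}f_q(w,v)\langle w,v|Y_{\{w\}}|w,v\rangle$. Put $\tau_{wv}=\langle w,v|\tau_L|w,v\rangle$, and call $(w,v)$ *heavy* if $\tau_{wv}>D^{-1/4}$.

There are at most $KD^{1/4}$ heavy vectors, with pairwise overlaps of modulus at most $D^{-1/2}$. Their Gram matrix has norm at most $1+KD^{-1/4}$, which also bounds $\sum_{\rm heavy}\tau_{wv}$. Their contribution to the coefficient has modulus at most $\varepsilon(1+KD^{-1/4})$ for every $q$.

For fixed $w$, the functions $f_q(w,v)$ are orthonormal under the unconditioned distribution, by orthogonality of characters of $\mathcal S_w$. The remaining vectors of basis $w$ thus contribute a term with second moment at most

$$
2^{K^2}\varepsilon^2\sum_{v\ \rm not\ heavy}\tau_{wv}^2\le2^{K^2}D^{-1/4}.
$$

Let $h_q$ be the heavy contribution divided by $1+KD^{-1/4}$. These estimates show that

$$
\ell_{q,\theta}=1+\theta h_q+r_{q,\theta},\qquad
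|h_q|\le\varepsilon,\qquad
\mathbb E_q\sup_{|\theta|\le1}|r_{q,\theta}|\le\zeta,
\tag{S9}
$$

where $\zeta=C_KD^{-1/8}$ and $C_K$ depends only on $K$.

**Proof of (b).** Fix the earlier record, and let $\bar h_q=\sum_zP_0(z)h_q(z)$. Normalization at $\theta=1$ and Eq. (S9) give $\mathbb E_q|\bar h_q|\le\zeta$. Define

$$
\tilde h_q(z)=\varepsilon\,\frac{h_q(z)-\bar h_q}{\varepsilon+|\bar h_q|}.
$$

This function has $P_0$-mean zero and satisfies $|\tilde h_q|\le\varepsilon$ and $|\tilde h_q-h_q|\le2|\bar h_q|$.

The simulator first draws $q$. For each sample it reads a coin $x$ and draws $z$ with probability $P_0(z)[1+x\tilde h_q(z)/\varepsilon]$. Averaged over the coin, its likelihood ratio is $\tilde\ell=1+\theta\tilde h_q$. For every earlier record,

$$
\mathbb E_q\sum_zP_0(z)|\ell-\tilde\ell|\le3\zeta .
$$

Both ratios lie in $[0,2^K]$, and the whole record is independent of $q$ under $P_0$. Telescoping the products of ratios gives

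$$
\mathbb E_q\mathbb E_{P_0}\Big|\prod_{i=1}^N\ell_i-\prod_{i=1}^N\tilde\ell_i\Big|\le3N2^{KN}\zeta .
$$

The numbers $K$ and $N_0$ were fixed before $D$. Taking $D$ large makes this at most $\delta$, uniformly over schemes and $\theta$. ∎

### C. Proof of Theorem 2

For the upper bound, assume $\gamma<\infty$ and take an optimal decomposition $\rho=a\sigma_+-b\sigma_-$. Prepare $\sigma_+$ with probability $a/\gamma$ and $\sigma_-$ otherwise. Apply the channel, measure $\{G_z\}$, and record the outcome and the sign. Once $q$ is announced, $\pm\gamma f_q(z)$ is an unbiased estimator of $\lambda_q$ with second moment at most $\gamma^2$. Averaging gives $V_N\le\gamma^2/N$.

For the lower bound, fix a finite $W$ with $\|W\|\le1$ and $\operatorname{Tr}W\rho>0$. Apply Proposition S1 with $N_0=N$ and $\delta=N^{-2}$. Part (a) supplies a readable family with $\lambda_q(\Lambda_{q,\theta})=\theta\lambda$. Estimates may be clipped to $[-1,1]$, so the squared loss is at most four. By part (b), any entanglement-free estimator yields an estimator from $N$ coins whose mean squared error is larger by at most $4\delta$.

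The van Trees inequality [27] bounds the Bayes mean squared error for $\theta$ below by the reciprocal of the sum of two terms: the prior's Fisher information and the average Fisher information of the data. Put $s=N^{-1/4}$ and use the density $s^{-1}\cos^2(\pi\theta/2s)$ on $[-s,s]$. Its Fisher information is $\pi^2/s^2$. That of the coins is at most $N\varepsilon^2/(1-s^2)$. Hence

$$
V_N(\rho)\ge\frac{\lambda^2}{N\varepsilon^2/(1-s^2)+\pi^2/s^2}-\frac4{N^2}.
$$

It follows that $\liminf_NNV_N\ge(\operatorname{Tr}W\rho/\|W\|_{\rm sep})^2$. Taking the supremum over $W$ and using Lemma S1 completes the proof. ∎

### D. Proof of Theorem 3

For part 1, use the same signed sampling with a decomposition attaining $\gamma_t$, and let $f_q(z)\in\{\pm1\}$ be the assisted guess. The mean of the estimator differs from the assisted mean by at most $t$. It therefore has the correct sign and modulus at least $t'-t$. By Chebyshev's inequality, the sample mean has the wrong sign with probability at most $\gamma_t^2/[N(t'-t)^2]$. This gives the stated bound.

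For part 2, let $g=\gamma_t/2>0$. The compact convex set of operators $a\sigma_+-b\sigma_-$ with $a,b\ge0$ and $a+b\le g$ has trace-norm distance greater than $t$ from $\rho$. By minimax duality, there is a Hermitian $W$ with

$$
\|W\|\le1,\qquad \operatorname{Tr}W\rho>t+g\varepsilon,\qquad \varepsilon=\|W\|_{\rm sep}.
$$

In particular, $\varepsilon<2/\gamma_t$. Apply Proposition S1 with $\theta=\pm1$, $N_0=\lceil1/(16\varepsilon^2)\rceil$, and $\delta\le1/24$ small enough that $\lambda\ge t$. Then $\rho$ wins with bias $t$.

Coins of means $\pm\varepsilon$ have Bhattacharyya coefficient $\sqrt{1-\varepsilon^2}$. The total variation distance between $N$ flips is therefore at most $\varepsilon\sqrt N$. For $N\le N_0$, an entanglement-free scheme succeeds with probability at most $\frac12+\frac12\varepsilon\sqrt N+\delta$. Success probability $2/3$ requires

$$
N_{\rm free}\ge\frac1{16\varepsilon^2}.
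\tag{S10}
$$

This is at least $\gamma_t^2/64$. ∎

### E. Many copies and lossy two-mode squeezing

With natural logarithms, let

$$
E_R^\infty(\rho)=\lim_{n\to\infty}\frac1n\min_{\sigma\ \rm separable}D(\rho^{\otimes n}\|\sigma),
$$

and let $E_C(\rho)$ be the entanglement cost.

**Corollary 2.** *Let $\rho$ be finite dimensional. For every $r<2E_R^\infty(\rho)$, there are games that $\rho^{\otimes n}$ wins with bias tending to one and for which $N_{\rm free}\ge e^{rn}$ for large $n$. Every sequence of games won with a fixed positive bias satisfies*

$$
\limsup_n\frac1n\log N_{\rm free}\le2E_C(\rho).
$$

*For pure states, the optimal exponent is exactly twice the entanglement entropy.*

*Proof.* Choose $r/2<r'<E_R^\infty$. The generalized quantum Stein lemma [28] gives tests $0\le W_n\le\mathbb 1$ with $\operatorname{Tr}W_n\rho^{\otimes n}\to1$ and $\|W_n\|_{\rm sep}\le e^{-r'n}$ for large $n$. Apply Proposition S1 with $\delta\to0$, and argue as for Eq. (S10).

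For any $r'>E_C$, local operations and classical communication prepare an arbitrarily good approximation to $\rho^{\otimes n}$ from a maximally entangled state of rank at most $e^{r'n}$, for large $n$. That state has $\gamma\le2e^{r'n}$ [15], and these operations cannot increase $\gamma$. Theorem 3 now gives the upper bound. For pure states, both $E_R^\infty$ and $E_C$ equal the entanglement entropy. ∎

**Corollary 3.** *Let $\rho$ be a two-mode squeezed vacuum with parameter $r>0$, after pure loss of transmissivity $T>0$ in each arm. With $\nu=Te^{-2r}+1-T$,*

$$
\gamma(\rho^{\otimes n})=2\nu^{-n}-1 .
$$

*Proof.* Relative to vacuum, the two squeezed quadratures have variance $\nu$. Their conjugates have variance $\mu=Te^{2r}+1-T\ge1/\nu$. Thus $\rho$ is a Gaussian mixture of locally displaced pure two-mode squeezed states with $e^{-2r_0}=\nu$.

A finite-dimensional pure state with Schmidt amplitudes $c_j$ has $\gamma=2(\sum_jc_j)^2-1$ [15]. For $n$ of the pure squeezed pairs, $\sum_jc_j=e^{r_0n}$. By Lemma S1, $\gamma$ is a supremum of continuous linear functionals, and it is invariant under local unitaries. Truncating the Schmidt expansion and then averaging over displacements therefore gives $\gamma(\rho^{\otimes n})\le2\nu^{-n}-1$.

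For the converse, let $|\phi_s\rangle=\sum_j(\tanh s)^j|jj\rangle$. This is $\cosh s$ times a normalized two-mode squeezed state. Its coefficient matrix has operator norm one, so $|\phi_s\rangle\langle\phi_s|^{\otimes n}$ has expectation at most one on separable states. The Gaussian overlap formula gives

$$
\langle\phi_s|\rho|\phi_s\rangle=\frac{4\cosh^2s}{(\nu+e^{-2s})(\mu+e^{2s})}\ \xrightarrow{\,s\to\infty\,}\ \frac1\nu .
$$

Every decomposition $\rho^{\otimes n}=a\sigma_+-b\sigma_-$ therefore has $a\ge\nu^{-n}$. Since $b=a-1$, the matching lower bound follows. This proves Eq. (4). ∎
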